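# An Analysis of Fictitious Play and Hedge under Ordinal Complementarities

Claude

*Autonomous unpublished manuscript*

## Abstract

A game has ordinal strategic complementarities if a player who prefers the higher of two actions continues to prefer it when the opponent moves higher. Continuous-time fictitious play is known to converge in nondegenerate games of this kind of size $3\times n$ and $4\times4$ (Berger, 2007a). We settle all remaining sizes: convergence is guaranteed if and only if one player has at most four actions. In that case, play reaches a strict equilibrium after polynomially many changes of action. Once both players have five actions, there is an open set of games and priors on which fictitious play, regularised learning and low-temperature stochastic fictitious play all cycle. Hedge cycles on an open set of $5\times5$ games even from uniform weights. For fictitious play, the size threshold is unchanged under the stronger assumption of supermodularity.

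## 1 INTRODUCTION

Learning in games asks whether agents who adapt independently to one another's behaviour arrive at an equilibrium. Many standard algorithms score each action by its cumulative payoff and favour the leader. Fictitious play (Brown, 1951) follows the leader exactly, while Hedge (Freund and Schapire, 1997) and stochastic fictitious play (Fudenberg and Kreps, 1993) follow it approximately. Fictitious play converges in zero-sum games (Robinson, 1951) and in games with identical interests (Monderer and Shapley, 1996). In general it can cycle (Shapley, 1964), and so can Hedge (Daskalakis et al., 2010).

Games with strategic complementarities, which model coordination, price competition and technology adoption, have long been a candidate for a third convergence theorem. They come in a cardinal form, the supermodular games of Milgrom and Roberts (1990), and a more general ordinal form (Milgrom and Shannon, 1994). Krishna (1992) proved convergence of fictitious play in supermodular games with diminishing returns, under a tie-breaking rule, and Berger (2008) extended this result to the ordinal setting. Without diminishing returns, Hahn (1999) treated $3\times3$ games, and Berger (2007a) proved convergence in continuous time for nondegenerate ordinal games of size $3\times n$ and $4\times4$. A general theorem was claimed by Hahn (2008), but Berger (2009) showed that its proof is flawed and that the question remained open. For stochastic fictitious play, Benaïm and Faure (2012), extending Hofbauer and Sandholm (2002), obtained convergence in strictly supermodular games of every size. Their argument uses the cardinal assumption.

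We determine for which sizes ordinal complementarities force convergence. Specifically, we show that:

1. if one player has at most four actions and the other has $m$, then continuous-time and alternating fictitious play settle after $O(m^3)$ changes of action (Theorem 1);
2. for every larger size, there is an open set of games and priors on which every sufficiently accurate best-response process stays away from equilibrium (Theorem 2);
3. on an open set of $5\times5$ games, Hedge fails from uniform weights for every sufficiently small learning rate (Theorem 3).

We also give an integer $5\times5$ example showing that supermodularity does not move the threshold for fictitious play (Proposition 3).

Section 2 fixes notation, and Section 3 isolates the two properties of learning algorithms that we use. Section 4 states the results and explains their proofs, which are given in full in the appendix.

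## 2 BACKGROUND

### 2.1 Games with complementarities

An $m\times n$ game is a pair of matrices $(A,B)$. If row $i$ and column $j$ are played, the row player receives $A_{ij}$ and the column player receives $B_{ij}$. We write $i'\succ_j i$ if $A_{i'j}>A_{ij}$, and $j'\rhd_i j$ if $B_{ij'}>B_{ij}$. The game is *nondegenerate* if each of these preferences is a strict total order.

**Definition 1.** An *OC game* is a nondegenerate game with ordinal complementarities. That is, for all $i<i'$ and $j<j'$,
$$i'\succ_j i\ \Rightarrow\ i'\succ_{j'}i,\qquad j'\rhd_i j\ \Rightarrow\ j'\rhd_{i'}j .$$

Such games are also called quasi-supermodular. Equivalently, a preference for the lower of two actions persists when the opponent moves lower. We refer to both forms as *single crossing*. The OC games of a given size form an open set.

A game is *strictly supermodular* if $A_{i+1,j}-A_{ij}$ is strictly increasing in $j$, and $B_{i,j+1}-B_{ij}$ is strictly increasing in $i$. Every nondegenerate strictly supermodular game is an OC game.

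For mixed strategies $(x,y)\in\Delta_m\times\Delta_n$, the *Nash gap*
$$\mathrm{Gap}(x,y)=\max_i(Ay)_i-x^\top Ay+\max_j(B^\top x)_j-x^\top By$$
vanishes exactly at Nash equilibria.

### 2.2 Plays and beliefs

A *play* consists of a prior $(x_0,y_0)$, a weight $t_0>0$, and measurable mixed strategies $p(t),q(t)$ for $t\ge t_0$. Its counts are
$$X(t)=t_0x_0+\int_{t_0}^tp,\qquad Y(t)=t_0y_0+\int_{t_0}^tq .$$
Its *beliefs* are $x(t)=X(t)/t$ and $y(t)=Y(t)/t$, and its *scores* are $AY(t)$ and $B^\top X(t)$. A play without a prior has $t_0=0$. For a discrete-time algorithm, $p$ and $q$ are constant on rounds of unit length.

**Definition 2.** A play *fails with gap $c>0$* if its beliefs do not converge and $\liminf_{t\to\infty}\mathrm{Gap}(x(t),y(t))\ge c$.

In such a play the strategies $(p(t),q(t))$ cannot converge either, since the beliefs are their averages.

### 2.3 Learning algorithms

In the *best-response dynamics*, $p(t)$ and $q(t)$ are best responses to $y(t)$ and $x(t)$ for almost every $t$. *Continuous-time fictitious play* is the case in which the actions are pure and change finitely often on bounded intervals.

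In *simultaneous fictitious play*, both players choose pure best responses to the beliefs at the start of each round. In *alternating fictitious play*, Brown's original version (Berger, 2007b), the column player's belief already includes the row player's action in the current round. Ties may be broken arbitrarily.

*Follow-the-regularised-leader* (FTRL) with rate $\alpha_t$ and bounded regulariser $h$ chooses $p$ to maximise $\alpha_t\,p^\top AY(t)-h(p)$, and similarly for $q$. The entropic case is *Hedge*, for which $p=\mathrm{softmax}(\alpha_tAY(t))$. *Stochastic fictitious play* at temperature $\theta$ samples an action from $\mathrm{softmax}(Ay(t)/\theta)$ and records the sampled action in the counts.

## 3 COHERENT PATHS AND GREEDY PLAYS

Our positive results depend only on the order in which action profiles occur. Our negative results depend only on the players rarely choosing actions with poor scores.

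### 3.1 Coherent paths

**Definition 3.** A *path* is a sequence of profiles $(i_k,j_k)$ in which consecutive profiles differ in exactly one coordinate. It is *coherent* if, for all $k<l$:

- if $i_l\ne i_k$, then $i_l\succ_{j_h}i_k$ for some $h\in[k,l]$;
- if $j_l\ne j_k$, then $j_l\rhd_{i_h}j_k$ for some $h\in[k,l]$.

The case $l=k+1$ says that every move improves the mover's payoff. This is the improvement principle of Monderer and Sela (1997), who introduced path restrictions of this kind; Berger (2007a,b) builds on it.

**Lemma 1.** *In a nondegenerate game, the profiles of continuous-time or alternating fictitious play form a coherent path, once repetitions are deleted and each joint move is split into a row move followed by a column move.*

### 3.2 Greedy plays

The loss incurred by not best responding at time $t$ is
$$g(t)=\max_i(Ay(t))_i-p(t)^\top Ay(t)+\max_j(B^\top x(t))_j-x(t)^\top Bq(t)\ \ge0 .$$

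**Definition 4.** A play is *$\eta$-greedy* if $\int_{t_0}^tg\le\eta t$ for all $t\ge t_0$.

The $0$-greedy plays are the solutions of the best-response dynamics. Treating learning algorithms as perturbations of these dynamics follows Benaïm, Hofbauer and Sorin (2005) and Hofbauer, Sorin and Viossat (2009). We will estimate the perturbations directly.

## 4 CONVERGENCE ANALYSIS

### 4.1 Convergence with four actions

**Proposition 1.** *In an $m\times n$ OC game with $n\le4$, every coherent path has at most $m(m+3)(3m+5)$ profiles.*

The idea is that, apart from transient moves, the row player moves only upwards against the highest column and only downwards against the lowest. This forces the column player to visit its two middle actions alternately. We mark one row in each passage between them, and show that the marked rows strictly improve against one fixed column.

Combining Proposition 1 with Lemma 1 gives our first main result.

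**Theorem 1.** *Consider an OC game in which one player has at most four actions and the other has $m$. From every prior, and under every tie-breaking rule, continuous-time and alternating fictitious play change profile fewer than $m(m+3)(3m+5)$ times. The final profile is a strict Nash equilibrium.*

Allowing mixed best responses affects only a null set of priors.

**Corollary 1.** *In an OC game with $\min(m,n)\le4$, for every prior outside a finite union of hyperplanes, the best-response dynamics have a unique solution, and it converges to a strict Nash equilibrium.*

### 4.2 Robust cycling with five actions

Fix $\beta\in[4/3,7]$, put $\rho=6\beta-7\ge1$, and let $K$ be large. Define
$$\begin{aligned}
c_1&=(24,\,23,\,0,\,-5,\,-7), & c_2&=(-1,\,-2,\,0,\,-3,\,-4),\\
c_3&=(-13,\,-15,\,0,\,-17,\,-14), & c_4&=(-1,\,-\beta-1,\,0,\,-\beta-2,\,-\beta),\\
c_5&=(-5,\,-1,\,0,\,28,\,28). &&
\end{aligned}$$
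The *reference game* is the symmetric game $(A,A^\top)$, where $A$ has columns
$$A=\big[\;K^2c_1/\rho\;\big|\;Kc_2\;\big|\;c_3\;\big|\;c_4\;\big|\;K^2c_5+e_5\;\big]. \tag{1}$$
Its preferences are as follows.

| Opponent's action | Ranking | Pairs in which the higher action is preferred |
|---|---|---|
| 1 | $1\succ2\succ3\succ4\succ5$ | none |
| 2 | $3\succ1\succ2\succ4\succ5$ | 13, 23 |
| 3 or 4 | $3\succ1\succ5\succ2\succ4$ | 13, 23, 25, 45 |
| 5 | $5\succ4\succ3\succ2\succ1$ | all |

The sets in the last column are nested, so this is an OC game. Appendix A.2 extends it to every size $m,n\ge5$ by adding dominated actions.

In this game the players take turns. One sweeps through all five actions, while the other moves only from 3 to 4:
$$(4,3)\to(2,3)\to(5,3)\to(5,4)\to(1,4)\to(3,4). \tag{2}$$
The roles are then reversed. The sweeps grow geometrically in length, as in Shapley's example.

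To describe the start of a sweep, let $U(t)$ and $W(t)$ be the two players' scores for actions $1,\dots,5$, always computed with the reference payoffs. Thus $U_3=W_3=0$. Put
$$\delta=K^{-1/3},\qquad \omega=\delta^5,\qquad u^*=c_1+c_5=(19,22,0,23,21),\qquad \ell(u)=7u_1-7u_2+u_5 .$$
Note that $\ell(c_1)=\ell(c_5)=0$. Norms of score vectors are maximum norms, and constants in asymptotic notation depend only on $m$ and $n$.

**Definition 5.** The row player is *ready* at time $t$, with *scale* $s=U_4(t)/23$, if
$$t\le s,\qquad \|U-su^*\|\le\delta s,\qquad|\ell(U)|\le\delta^2s,\qquad\|W\|\le s,\qquad W_j\le-\delta^4s\ \ (j\ne3).$$
Readiness of the column player is defined by exchanging $U$ and $W$. The *slip* following a ready time $t$ is the integral over $[t,t+2Ks]$ of the mass that the players put on actions whose reference score is more than $\omega s/2$ below their best.

**Proposition 2.** *Let $K$ be sufficiently large. Suppose that one player is ready at time $t$ with scale $s$, and that the slip is at most $K^{-4}s$. Then there is $t'\in(t,t+2Ks]$ such that:*

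*(i) the other player is ready at time $t'$, with scale $\Theta(K^2)s$;*

*(ii) during $[t,t']$, the first player spends time $\Omega(s)$ on each of the actions $1,\dots,5$;*

*(iii) at every time in $[t,t']$, two of that player's five scores differ by at least $s/3$.*

The sweep overwrites the waiting player's scores with a much larger vector, which is essentially a combination of $c_1$ and $c_5$. Every such combination lies in the kernel of $\ell$. In turn, a sweep that starts in the kernel of $\ell$ divides its time between actions 1 and 5 in a ratio close to $\rho$, which reproduces the direction $u^*$. Errors are therefore corrected from one sweep to the next.

**Theorem 2.** *For all $m,n\ge5$, there are a nonempty open set $\mathcal G$ of $m\times n$ OC games, a nonempty open set $\mathcal P\subset\Delta_m\times\Delta_n$, and constants $\eta,c>0$ with the following property. In every game of $\mathcal G$, every $\eta$-greedy play with prior in $\mathcal P$ fails with gap $c$.*

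### 4.3 Discrete-time and stochastic algorithms

#### 4.3.1 Approximate best responses

**Corollary 2.** *Take a game in $\mathcal G$ and a prior in $\mathcal P$ of weight $t_0$. Suppose that in every round each player chooses an $\eta/8$-best response, possibly mixed, to the current belief.*

*(i) If the counts record the mixed strategies and $t_0$ is sufficiently large, the play fails with gap $c$.*

*(ii) If the counts record sampled actions, the play fails with gap $c$ with probability tending to 1 as $t_0\to\infty$.*

For large $t_0$, the hypothesis holds for simultaneous and alternating fictitious play. It also holds for FTRL whenever $t\alpha_t\to\infty$, since the FTRL strategy is a $(\sup h-\inf h)/(t\alpha_t)$-best response. It holds for stochastic fictitious play when $\theta\log\max(m,n)\le\eta/8$. The two players may use different algorithms.

Sampled Hedge and stochastic fictitious play give every finite history positive probability, including long histories with frequencies in $\mathcal P$. With the parameters above, they therefore fail with positive probability from every initialisation.

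#### 4.3.2 Hedge from uniform weights

Deterministic Hedge is usually started from zero scores, which Corollary 2 does not cover. We can choose $\beta$ so that the algorithm's initial exploration leads it into the cycle.

**Theorem 3.** *There are a nonempty open set of $5\times5$ OC games and constants $\alpha_0,c>0$ with the following property. If both players run Hedge on expected payoffs, from uniform weights and with any common constant rate $\alpha\in(0,\alpha_0]$, then the play fails with gap $c$.*

### 4.4 Supermodular games

Finally, consider the symmetric game $(S,S^\top)$ with
$$S=\begin{pmatrix}
215&-1&-4&-6&-79\\
201&-13&-15&-16&-17\\
0&0&0&0&0\\
-100&-99&-18&-17&224\\
-126&-122&-10&-7&235
\end{pmatrix}.$$
It has the same preferences as the reference game.

**Proposition 3.** *The game $(S,S^\top)$ is nondegenerate and strictly supermodular. It has a continuous-time fictitious play that repeats (2) and its mirror image forever, and fails with a positive gap. With suitable tie-breaking, the same play is both an alternating and a simultaneous fictitious play. Such games exist in every size $m,n\ge5$.*

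## 5 DISCUSSION

Theorem 1 and Proposition 3 show that the following are equivalent, for both continuous-time and alternating fictitious play:

- $\min(m,n)\le4$;
- every play approaches equilibrium in every $m\times n$ OC game;
- every play approaches equilibrium in every nondegenerate, strictly supermodular $m\times n$ game.

By Corollary 1 and Theorem 2, the same condition characterises the sizes for which the best-response dynamics converge from almost every prior in almost every OC game.

### 5.1 Ordinal and cardinal assumptions

The games (1) and $(S,S^\top)$ have identical preferences against pure actions. In the second, stochastic fictitious play almost surely approaches the perturbed equilibria (Benaïm and Faure, 2012), whose Nash gap is $O(\theta)$. In the first, at all low temperatures, it keeps a fixed Nash gap with positive probability. The cardinal hypothesis of their theorem therefore cannot be replaced by the ordinal one. The broader question of what preferences alone predict about online learning is studied by Abbadi, Laraki and Mertikopoulos (2026).

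### 5.2 Limits of the analysis

Theorem 1 does not cover Hedge or simultaneous fictitious play. For the latter, its finite bound on changes of profile is false even in $2\times2$ coordination games, where the players can miscoordinate forever (Fudenberg and Kreps, 1993). The open sets and gaps in Theorems 2 and 3 are small, and we have not optimised them.

## 6 CONCLUSION

Ordinal complementarities guarantee convergence of continuous-time and alternating fictitious play exactly when one player has at most four actions. With five actions each, there are cycles that survive changes to the payoffs, the prior and the learning algorithm. A natural next question is whether four actions also suffice for Hedge to converge from almost every initialisation.

## References

O. Abbadi, R. Laraki and P. Mertikopoulos (2026). What preferences can – and cannot – predict in multi-agent online learning. arXiv:2608.13810.

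M. Benaïm and M. Faure (2012). Stochastic approximation, cooperative dynamics and supermodular games. *Annals of Applied Probability* 22.

M. Benaïm, J. Hofbauer and S. Sorin (2005). Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization* 44.

U. Berger (2007a). Two more classes of games with the continuous-time fictitious play property. *Games and Economic Behavior* 60.

U. Berger (2007b). Brown's original fictitious play. *Journal of Economic Theory* 135.

U. Berger (2008). Learning in games with strategic complementarities revisited. *Journal of Economic Theory* 143.

U. Berger (2009). The convergence of fictitious play in games with strategic complementarities: A comment. MPRA Paper 20241.

G. W. Brown (1951). Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*.

C. Daskalakis, R. Frongillo, C. Papadimitriou, G. Pierrakos and G. Valiant (2010). On learning algorithms for Nash equilibria. In *Symposium on Algorithmic Game Theory*.

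Y. Freund and R. Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences* 55.

D. Fudenberg and D. Kreps (1993). Learning mixed equilibria. *Games and Economic Behavior* 5.

S. Hahn (1999). The convergence of fictitious play in 3×3 games with strategic complementarities. *Economics Letters* 64.

S. Hahn (2008). The convergence of fictitious play in games with strategic complementarities. *Economics Letters* 99.

J. Hofbauer and W. Sandholm (2002). On the global convergence of stochastic fictitious play. *Econometrica* 70.

J. Hofbauer, S. Sorin and Y. Viossat (2009). Time average replicator and best-reply dynamics. *Mathematics of Operations Research* 34.

V. Krishna (1992). Learning in games with strategic complementarities. Harvard Business School Working Paper 92-073.

P. Milgrom and J. Roberts (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica* 58.

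P. Milgrom and C. Shannon (1994). Monotone comparative statics. *Econometrica* 62.

D. Monderer and A. Sela (1997). Fictitious play and no-cycling conditions. Working paper.

D. Monderer and L. Shapley (1996). Fictitious play property for games with identical interests. *Journal of Economic Theory* 68.

J. Robinson (1951). An iterative method of solving a game. *Annals of Mathematics* 54.

L. Shapley (1964). Some topics in two-person games. In *Advances in Game Theory*.

# Appendix

## A Supporting results

### A.1 Proof of Lemma 1, and a consequence

In continuous time, attach to each profile the closed interval on which it is played. To a profile inserted at a joint move, attach the instant of that move. By continuity, both actions of a profile are best responses throughout its interval.

Let $k<l$ with $i_k\ne i_l$. The intervals of positions $k,\dots,l$ make up an interval $[t,t']$. Its length is positive, because no two inserted profiles are adjacent. The function $(AY)_{i_l}-(AY)_{i_k}$ is nonpositive at $t$ and nonnegative at $t'$. It is piecewise linear, with slopes of the form $A_{i_lj_h}-A_{i_kj_h}\ne0$ for $h\in[k,l]$. One of these slopes must be positive. The argument for columns is the same.

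For alternating play, let $a_r,b_r$ be the row and column chosen in round $r$, and consider the sequence $(a_1,b_1),(a_2,b_1),(a_2,b_2),\dots$. For $r<r'$, the best-response inequalities give
$$\sum_{h=r}^{r'-1}(A_{a_{r'}b_h}-A_{a_rb_h})\ge0,\qquad\sum_{h=r+1}^{r'}(B_{a_hb_{r'}}-B_{a_hb_r})\ge0 .$$
If the two actions compared are different, all terms are nonzero, so one is positive. The opponent's action in that term occurs in the required part of the sequence. Deleting consecutive repetitions preserves this property. ∎

Coherence and single crossing immediately give the following rules for positions $k<l$ of a coherent path in an OC game.

**(U)** If $i_k<i_l$ and $j_k,\dots,j_l\le j$, then $i_l\succ_ji_k$.

**(D)** If $i_k>i_l$ and $j_k,\dots,j_l\ge j$, then $i_l\succ_ji_k$.

### A.2 Adding actions

Let $M$ be the matrix (1) or $S$. Extend it first to further columns and then to further rows by
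$$M_{ij}=M_{i5}+(j-5)(i-3)\quad(i\le5<j),\qquad M_{ij}=M_{5j}+(i-5)(j-K^3)\quad(i>5).$$
Use the $m\times n$ extension for the row player, and the transpose of the $n\times m$ extension for the column player.

The new columns rank the old rows as column 5 does. For large $K$, every column ranks the new rows below all old rows, with lower new rows preferred to higher ones. Hence the extension is an OC game whose new actions are strictly dominated. Row 3 remains zero. The formulas also preserve strictly increasing differences, so the extension of $S$ is strictly supermodular if $S$ is.

## B Proofs for Section 4.1

### B.1 Proof of Proposition 1

It suffices to bound the length of a finite coherent path.

**Step 1: epochs.** Let $\Sigma_k$ be the set of rows and columns used at positions $k$ and later. These sets decrease, and their sizes lie between 2 and $m+4$. The path therefore splits into at most $m+3$ *epochs*, on each of which $\Sigma_k$ is constant.

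A *run* is a maximal stretch of an epoch with a constant column. The row player improves at each move of a run, so a run has at most $m$ profiles. It remains to show that an epoch has at most $3m+5$ runs.

Fix an epoch, with action set $\Sigma$. Let $\bot$ and $\top$ be the lowest and highest columns in $\Sigma$. We may assume that they differ. Call them *extreme*, and call the other columns in $\Sigma$ *middle*. We claim:

**(E)** Within the epoch, the row only moves up against $\top$, and only moves down against $\bot$.

Indeed, suppose that the row moves from $i$ to $i'<i$ against $\top$ within the epoch. Since $\Sigma_k$ has not changed, $i$ is used again later in the path. Coherence gives a column $j\le\top$ with $i\succ_ji'$. Single crossing then gives $i\succ_\top i'$, so the move was not an improvement. The case of $\bot$ is symmetric.

**Step 2: passages.** Each change of column takes place at some row. Three consecutive runs cannot have columns $\bot,\top,\bot$. By (E), the two changes would take place at rows $r\le r'$ with $\top\rhd_r\bot$ and $\bot\rhd_{r'}\top$, contrary to single crossing. The pattern $\top,\bot,\top$ is excluded in the same way. So at most two extreme runs occur in succession.

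A *passage* leads from one middle run, with column $a$, to the next middle run, with column $b$. There are five forms. In each, let $r$ and $r'$ be the rows of the first and last change of column.

- $a\to b$. Here $b\rhd_ra$.
- $a\to\top\to b$. Here $r\le r'$, $\top\rhd_ra$ and $b\rhd_{r'}\top$. By single crossing, $b\rhd\top\rhd a$ at both $r$ and $r'$.
- $a\to\bot\to b$. Symmetrically, $b\rhd\bot\rhd a$ at both $r$ and $r'$.
- $a\to\bot\to\top\to b$. The row $p$ of the second change satisfies $p\le r,r'$. By single crossing, $b\rhd_p\top\rhd_p\bot\rhd_pa$.
- $a\to\top\to\bot\to b$. The row $p$ of the second change satisfies $p\ge r,r'$, so $b\rhd_p\bot\rhd_p\top\rhd_pa$.

In every case $b\ne a$. If there is no passage, the epoch has at most five runs. Otherwise $\Sigma$ contains all four columns, and the middle runs alternate between 2 and 3.

In each passage we mark one change of column, indicated by $\Rightarrow$ below. The row of this change is the *marker* of the passage.

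| Ascending | Descending |
|---|---|
| $2\Rightarrow3$ | $3\Rightarrow2$ |
| $2\Rightarrow4\to3$ | $3\Rightarrow1\to2$ |
| $2\to1\Rightarrow3$ | $3\to4\Rightarrow2$ |
| $2\to1\Rightarrow4\to3$ | $3\to4\Rightarrow1\to2$ |
| $2\to4\Rightarrow1\to3$ (twisted) | $3\to1\Rightarrow4\to2$ (twisted) |

We have shown that $3\rhd2$ at each ascending marker and $2\rhd3$ at each descending marker. By single crossing,
$$\text{every ascending marker is higher than every descending marker.} \tag{3}$$

Suppose that a twisted ascending passage occurs, with marker $p$. Then $3\rhd_p1\rhd_p4\rhd_p2$. Any descending marker $q$ is lower than $p$, so it inherits $1\rhd_q2$ and $3\rhd_q4$. Its ranking is thus $1\rhd_q2\rhd_q3\rhd_q4$. But at the marker of any passage through an extreme column, that column is ranked between the two middle columns. Hence all descending passages have the direct form $3\Rightarrow2$.

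In particular, the two twisted forms cannot both occur. Reversing the order of both players' actions if necessary, we may assume that no descending passage is twisted.

**Step 3: the markers improve.** We show that each marker is preferred to the previous one against column 2. Throughout, $p$ is an ascending marker and $q$ is an adjacent descending marker, so $q<p$ by (3).

First suppose that the passage of $p$ is not twisted. If $q$ comes first, all columns between the two marked changes are at most 2, so (U) gives $p\succ_2q$. If $p$ comes first, all those columns are at least 3, so (D) gives $q\succ_2p$.

Now suppose that the passage of $p$ is twisted. The passage of $q$ is then direct.

*If $q$ comes first,* the path consists of $(q,3)$, then a run of column 2, then a run of column 4 ending at $(p,4)$. By coherence for the column player, some row $h$ in this stretch has $4\rhd_h3$. Since $3\rhd_p4$, we have $h>p$. By (E), all rows in the run of column 4 are at most $p$, so $h$ occurs in the run of column 2. Rule (U) gives $h\succ_2q$, and rule (D) gives $p\succ_2h$. Hence $p\succ_2q$.

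*If $p$ comes first,* the path consists of a run of column 1 starting at $(p,1)$, then a run of column 3, then $(q,2)$. Some row $h$ in this stretch has $2\rhd_h1$. Since $1\rhd_p2$, we have $h>p$. By (E), all rows in the run of column 1 are at most $p$, so $h$ occurs in the run of column 3. Rule (U) gives $h\succ_3p$, and rule (D) gives $q\succ_3h$. Hence $q\succ_3p$. As $q<p$, single crossing gives $q\succ_2p$.

The markers are therefore distinct, and there are at most $m$ passages. The epoch has at most $m+1$ middle runs and at most $2(m+2)$ extreme runs, for a total of $3m+5$. ∎

### B.2 Proof of Theorem 1

Lemma 1 and Proposition 1 bound the number of changes. The beliefs converge to the final profile. Since the best-response correspondence has a closed graph, that profile is a Nash equilibrium. It is strict by nondegeneracy. ∎

### B.3 Proof of Corollary 1

Suppose that one player has a unique best response at some time. That player uses it at all nearby times, so the opponent's scores are locally affine, with distinct slopes. Consequently, until the first time that both players have ties, the solution is unique and pure, with isolated changes of action. By Lemma 1 and Proposition 1, the number of these changes is bounded by a constant $J$. If a double tie never occurs, Theorem 1 applies.

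It remains to locate the priors that lead to a double tie. The counts lie in the vector space $V=\{(X,Y):\sum_iX_i=\sum_jY_j\}$. A tie between two actions of one player defines a hyperplane of $V$. We discard pairs of actions with a constant payoff difference, since they never tie at positive times. The remaining row-tie hyperplanes differ from the remaining column-tie hyperplanes. So the double ties lie in a finite union $Z_0$ of subspaces of codimension two.

By nondegeneracy, no velocity $v=(e_i,e_j)$ lies in a tie hyperplane $H$. By induction, each set
$$Z_{k+1}=\bigcup_{v,H}\big((Z_k+\mathbb Rv)\cap H\big)$$
is a finite union of subspaces of codimension at least two. Tracing a solution backwards from its first double tie shows that its initial counts lie in $\bigcup_{k\le J}\bigcup_v(Z_k+\mathbb Rv)$. This is a finite union of proper subspaces of $V$. Since $\Delta_m\times\Delta_n$ spans $V$, the claim follows. ∎

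## C Proofs for Sections 4.2–4.4

### C.1 Proof of Proposition 2

Assume that the row player is ready. Since $s=O(K^2)t$, any action added in Appendix A.2 trails action 5 by $\Omega(K^3t)=\Omega(Ks)$. All mass on added actions therefore counts as slip. From now on, we measure scores and elapsed time in units of $s$, and restart the clock at 0.

**Removing the slip.** Reassign all mass counted as slip to an action with the best score. This changes $U$ and $W$ by $O(K^2\cdot K^{-4})=O(\delta^6)$, which is less than $\omega/4$. Call an action *admissible* if its score is within $\omega$ of the best. The modified play uses only actions among $1,\dots,5$ that are admissible for its own scores. We prove the conclusions for this play, with margins that absorb the modification.

**Phase 1: the column player uses action 3.** Initially only 3 is admissible for the column player, since $\delta^4>\omega$. For as long as this remains true,
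$$U(r)=U(0)+rc_3=(19-13r,\ 22-15r,\ 0,\ 23-17r,\ 21-14r)+O(\delta).$$
For $r\le5/4$, actions 1 and 3 are inadmissible for the row player. Put
$$\sigma_0=\tfrac12\big(U_4(0)-U_2(0)\big)=\tfrac12+O(\delta),\qquad\sigma=U_2(0)-U_5(0)=1+O(\delta).$$
Then $U_4-U_2=2(\sigma_0-r)$ and $U_2-U_5=\sigma-r$. The row player therefore uses 4, then 2, then 5. It can mix two successive actions only within $\omega$ of $\sigma_0$ or $\sigma$.

Before time $\sigma-\omega$, the vector $W$ receives only nonnegative multiples of $c_2$ and $c_4$. All their entries except the third are negative, so 3 remains the only admissible column. During $[\sigma-\omega,\sigma+\omega]$, the vector $W$ changes by $O(K^2\omega)=O(K^{1/3})$. Thus throughout that interval
$$W=\tfrac K2\big(c_2+O(\delta)\big).$$

After time $\sigma+\omega$, the vector $W$ has velocity $K^2c_5+e_5$. Its first two entries decrease, and $W_4$ rises at rate $28K^2$. The difference $W_4-W_5$, initially $(1+O(\delta))K/2$, falls at rate 1. So the first new column to become admissible is 4, at a time $r_1=\sigma+\Theta(1/K)$ at which $W_4=-\omega$.

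**Phase 2: the column player switches.** Let $r_2=r_1+\omega$, and consider the interval $[r_1,r_2]$. While the row player uses only 5, the admissible columns lie in $\{3,4\}$. While the column player uses only 3 and 4, the vector $U$ has bounded velocity and $U_5-U_2$ increases, so 5 is the only admissible row. Inadmissibility is an open condition, so both statements hold throughout the interval.

At time $r_2$ we have $W_4=-\omega+28K^2\omega>\omega$. Hence 4 is the only admissible column, and
$$W(r_2)=O(K),\qquad W_4(r_2)-W_5(r_2)\ge K/4 .$$
Write $V=U(r_2)=U(0)+\sigma c_3+O(1/K)$. Then $V=(6,7,0,6,7)+O(\delta)$ and $V_5-V_2>\omega$. By the definition of $\sigma$,
$$7V_1-6V_5=7U_1(0)-6U_5(0)-7\sigma+O(1/K)=\ell(U(0))+O(1/K)=O(\delta^2). \tag{4}$$

**Phase 3: the column player uses action 4.** For as long as 4 is the only admissible column, $U(r_2+r)=V+rc_4$. We follow the play until $r=V_1+K$.

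The differences $U_5-U_2$ and $U_5-U_4$ increase, so rows 2 and 4 stay inadmissible. Put $\tau=(V_5-V_1)/(\beta-1)=\Theta(1)$. Then
$$U_5-U_1=(\beta-1)(\tau-r),\qquad U_1-U_3=V_1-r .$$
By (4) and the definition of $\rho$,
$$V_1-\tau=\rho\tau+7V_1-6V_5=\rho\tau+O(\delta^2). \tag{5}$$
The row player therefore uses 5, then 1, then 3. It can mix two successive actions only within $3\omega$ of $r=\tau$ or $r=V_1$.

We must check that the column player keeps to action 4. Let $a$, $\rho b$ and $d$ be the amounts of time spent on rows 5, 1 and 3 so far in this phase, so that
$$W=W(r_2)+K^2(ac_5+bc_1)+ae_5+dc_3 . \tag{6}$$
We have $b>0$ only after $a\ge\tau-O(\omega)$, so (5) gives $b\le(1+O(\delta^2))a$ at all times. Also, $d\le K+1$, and $d>0$ only after $a,b\ge\tau/2$. The changes in $W_4-W_j$ since time $r_2$ are as follows.

| $j$ | Change in $W_4-W_j$ |
|---|---|
| 1 | $K^2(33a-29b)-4d$ |
| 2 | $K^2(29a-28b)-2d$ |
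| 3 | $K^2(28a-5b)-17d$ |
| 5 | $2K^2b-a-3d$ |

For large $K$, the first three are nonnegative, and the last is at least $-a=-O(1)$. So 4 remains the only admissible column until the end of the phase.

**The final state.** The total elapsed time is $K+O(1)\le2K$. At the end, $a=\tau+O(\omega)$ and $b=\tau+O(\delta^2)$. By (6) and $\ell(c_1)=\ell(c_5)=0$,
$$W=\tau K^2\big(u^*+O(\delta^2)\big),\qquad\ell(W)=O(K).$$
Moreover, $\|U\|=O(K)$, and $U_j\le U_1=-K$ for $j\ne3$. With $s'=W_4/23=\Theta(K^2)$, and with $t'$ denoting the final time on the original clock in our units, we obtain
$$t'=O(\delta^3)s',\quad\|W-s'u^*\|=O(\delta^2)s',\quad|\ell(W)|=O(\delta^3)s',\quad\|U\|=O(\delta^3)s',\quad U_j\le-\Omega(\delta^3)s'\ \ (j\neq3).$$
Each condition of Definition 5 holds with a factor $\Omega(1/\delta)$ to spare, which proves (i).

Actions 4, 2, 5, 1 and 3 were used for times close to $1/2$, $1/2$, $\tau$, $\rho\tau$ and $K$, which proves (ii). Finally, $U_2-U_3\ge6$ in Phases 1 and 2, and $U_5-U_4\ge1/2$ in Phase 3, which proves (iii). ∎

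### C.2 Proof of Theorem 2

Fix $K$ large. Let $\mathcal G$ consist of the OC games whose entries differ from the reference payoffs by less than $K^{-3}$. Put $\eta=K^{-8}$ and $c=K^{-7}$.

The conditions of Definition 5 are homogeneous in the counts. They therefore define compact sets $N_{\rm row}$ and $N_{\rm col}$ of beliefs. These sets are disjoint, since $U_4$ is positive on the first and negative on the second. At $x=e_2$ and $y=(\rho e_1+e_5)/(1+\rho)$, with $t=1$, we have
$$U=\frac{K^2u^*+e_5}{1+\rho},\qquad W=Kc_2,$$
and all the conditions hold strictly. Let $\mathcal P$ be an open neighbourhood of this point contained in $N_{\rm row}$.

**The slip is small.** Suppose that a player is ready with scale $s$. The interval defining the slip ends by time $3Ks$. On it, the true and reference scores differ by at most $3K^{-2}s\le\omega s/8$. Therefore
$$\text{every action counted as slip trails the best true score by at least }\omega s/4. \tag{7}$$
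Such an action loses at least $\omega/(12K)$ against the current belief. In an $\eta$-greedy play, the slip is thus at most
$$\frac{12K}{\omega}\cdot3Ks\,\eta=36K^{-13/3}s\le K^{-4}s .$$

**Iteration.** Proposition 2 now applies repeatedly. It gives ready times tending to infinity, with scales satisfying $s_{k+1}=\Theta(K^2)s_k$. The beliefs alternate between $N_{\rm row}$ and $N_{\rm col}$, so they do not converge.

Consider a time $t$ during the $k$th sweep, with $k\ge3$, so that $t\le3Ks_k$. The sweeping player also made sweep $k-2$. By part (ii) of Proposition 2, each of its first five actions has frequency $\Omega(s_{k-2}/t)=\Omega(K^{-5})$. By part (iii), one of these actions trails the best true score by at least $s_k/4$, and so loses at least $1/(12K)$ against the current belief. The Nash gap is therefore $\Omega(K^{-6})$, which exceeds $c$. ∎

### C.3 Proof of Corollary 2

Let $\Lambda$ bound the absolute payoffs in $\mathcal G$, and let $Z_k\in[0,4\Lambda]$ be the value of $g$ at the start of round $k$. Within a round each belief moves by at most $2/t_0$ in $\ell_1$, so $g\le Z_k+8\Lambda/t_0$ throughout the round. For large $t_0$, the play is therefore $\eta$-greedy provided that
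$$\sum_{k\le r}Z_k\le\frac\eta2(t_0+r)\qquad\text{for all }r\ge1. \tag{8}$$
In case (i), $Z_k\le\eta/4$, so (8) holds. In case (ii), the conditional mean of $Z_k$ given the past is at most $\eta/4$. By the Azuma–Hoeffding inequality, (8) fails with probability at most
$$\sum_{r\ge1}\exp\!\Big(-\frac{\eta^2(t_0+r)}{128\Lambda^2}\Big),$$
which tends to 0 as $t_0\to\infty$. Theorem 2 completes the proof. ∎

### C.4 Proof of Theorem 3

**Choosing $\beta$.** Define
$$\bar Y(t)=\int_0^t\mathrm{softmax}(rc_4)\,dr,\qquad R(\beta)=\frac{\bar Y_1(\infty)}{\bar Y_5(\infty)}=\frac{\int_0^\infty e^{-r}Z(r)^{-1}dr}{\int_0^\infty e^{-\beta r}Z(r)^{-1}dr},$$
where $Z(r)\in[1,5]$ is the softmax normaliser. The function $R$ is continuous and satisfies $1\le R(\beta)\le5\beta$. Hence $R(\beta)-(6\beta-7)$ is nonnegative at $\beta=4/3$ and nonpositive at $\beta=7$. Choose $\beta$ such that $R(\beta)=\rho$, and then fix $K$ large.

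**An idealised start.** Let $0<t\le K$, and write $a=\bar Y_5(t)$ and $b=\bar Y_1(t)/\rho$. The ratio of the integrands defining $\bar Y_1$ and $\bar Y_5$ is $e^{(\beta-1)r}$, which is increasing. So $\bar Y_1/\bar Y_5$ increases from 1 to $\rho$, and $a/\rho\le b\le a$.

We also have $\bar Y_2(t)\le a$ and $a=\Omega(\min(t,1))$, which gives $t=O(Ka)$. Therefore
$$A\bar Y(t)=K^2(ac_5+bc_1)+O(Ka).$$
The fourth entry of $ac_5+bc_1$ exceeds the others by at least $\min(a,2b)=\Omega(a)$. Thus 4 is the unique maximiser of $A\bar Y(t)$. The same calculation, with $a=1/5$ and $b=a/\rho$, shows that 4 is the unique best response to the uniform distribution.

At $t=K$ we have $a=\Theta(1)$ and $b=a+O(e^{-K})$. The counts $(Ke_4,\bar Y(K))$ then give
$$U=aK^2u^*+O(K),\qquad W=Kc_4 .$$
At these counts the row player is ready, with scale $\Theta(K^2)$ and with all inequalities strict.

**Hedge follows this start.** Consider the game $(LA',B')$, where $L\ge1$ and the entries of $(A',B')$ differ from those of $(A,A^\top)$ by less than $\zeta$. Rescale time so that each round has length $\alpha$. Hedge then plays
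$$p(t)=\mathrm{softmax}\big(LA'Y(\underline t)\big),\qquad q(t)=\mathrm{softmax}\big(B'^\top X(\underline t)\big),$$
where $\underline t$ is the start of the current round and $X(0)=Y(0)=0$.

We claim that $(X(K),Y(K))\to(Ke_4,\bar Y(K))$ as $(1/L,\zeta,\alpha)\to0$. The counts are uniformly Lipschitz, so by the Arzelà–Ascoli theorem it suffices to identify each uniform subsequential limit $(X,Y)$ on $[0,K]$.

Such a limit satisfies $Y(t)=\int_0^t\mathrm{softmax}(AX(r))\,dr$. It also satisfies $\dot X=e_4$ on every open interval on which 4 is the unique maximiser of $AY$. As $t\downarrow0$, the belief $Y(t)/t$ tends to the uniform distribution, so $X(t)=te_4$ for small $t$. For as long as this identity holds, we have $Y=\bar Y$, and so 4 is the unique maximiser of $AY$. By continuity the identity extends to all of $[0,K]$, which proves the claim.

We may therefore fix $L$, $\zeta$ and $\alpha_0\le K^{-2}$ such that $(A',B')\in\mathcal G$ and, for every $\alpha\le\alpha_0$, the row player is ready at time $K$ with scale $\Theta(K^2)$. The corresponding games $(LA',B')$ form a nonempty open set of OC games.

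**Hedge remains in the cycle.** Consider any ready time with scale $s=\Omega(K^2)$, so that $\omega s=\Omega(K^{1/3})$. During one round, the scores in $(A',B')$ change by $O(\alpha K^2)=O(1)$. By (7), an action counted as slip trailed the leader by at least $\omega s/5$ at the start of the round. Since $L\ge1$, Hedge gives it probability at most $e^{-\omega s/5}$. The slip is thus at most
$$20Ks\,e^{-\Omega(K^{1/3})}\le K^{-4}s .$$
The iteration in Appendix C.2 now shows that the play fails with gap $K^{-7}$ in $(A',B')$. Multiplying $A'$ by $L\ge1$ cannot decrease the Nash gap. ∎

### C.5 Proof of Proposition 3

The entries in each column of $S$ are distinct. The differences between consecutive rows are
$$(-14,-12,-11,-10,62),\quad(-201,13,15,16,17),\quad(-100,-99,-18,-17,224),\quad(-26,-23,8,10,11).$$
Each is strictly increasing, so the game is strictly supermodular.

Let $j(t)$ equal $2,5,1,3,4$ on $[6,8)$, $[8,10)$, $[10,11)$, $[11,18)$, $[18,24)$ respectively. Extend it to all $t>0$ by $j(4t)=j(t)$, and put $i(t)=j(t/2)$. Define $Y(t)=\int_0^te_{j(r)}\,dr$ and $X(t)=\int_0^te_{i(r)}\,dr$. Summing a geometric series gives $Y(6)=\frac13(1,2,7,6,2)$. The row player's scores are then as follows.

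| $t$ | $SY(t)$ | Maximisers | $(i,j)$ until the next time |
|---|---|---|---|
| 6 | $(-3,-20,0,-26,-4)$ | 3 | $(3,2)$ |
| 8 | $(-5,-46,0,-224,-248)$ | 3 | $(3,5)$ |
| 9 | $(-84,-63,0,0,-13)$ | 3, 4 | $(4,5)$ |
| 10 | $(-163,-80,0,224,222)$ | 4 | $(4,1)$ |
| 11 | $(52,121,0,124,96)$ | 4 | $(4,3)$ |
| 12 | $(48,106,0,106,86)$ | 2, 4 | $(2,3)$ |
| 16 | $(32,46,0,34,46)$ | 2, 5 | $(5,3)$ |
| 18 | $(24,16,0,-2,26)$ | 5 | $(5,4)$ |
| 20 | $(12,-16,0,-36,12)$ | 1, 5 | $(1,4)$ |
| 22 | $(0,-48,0,-70,-2)$ | 1, 3 | $(3,4)$ |
| 24 | $(-12,-80,0,-104,-16)$ | 3 | |

On each interval the scores are affine, and the action played is a maximiser at both ends. So $i(t)$ is a best response throughout $[6,24]$, and hence for all $t>0$, since $Y(4t)=4Y(t)$. The column player's scores are $SX(t)=2SY(t/2)$, which are maximised by $i(t/2)=j(t)$. Starting at $t_0=6$, we have a continuous-time fictitious play.

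The beliefs are nonconstant and periodic in $\log t$. They give positive mass to all five actions, and the five scores are never all equal. The Nash gap is therefore positive on this compact orbit, and so is bounded away from zero.

From time 6 onwards, all changes of action occur at integers, and each action is a best response at both ends of its round. The play is thus also an alternating and a simultaneous fictitious play. Adding dominated actions as in Appendix A.2 gives every size $m,n\ge5$. ∎
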